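\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[top=1.75cm,bottom=1.75cm,left=2cm,right=2cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{pf}{\noindent\textbf{Proof~~}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{The exact limit of robust stabilization for a wave equation\\ with boundary disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown bounded disturbance that enters a wave equation through the controlled boundary can be suppressed completely if the state is measured exactly. We prove that this fails for every causal controller once arbitrarily small measurement errors are allowed, and we compute the optimal time-averaged residual as the errors tend to zero. For Dirichlet control on the whole boundary of a smooth bounded domain, with smooth lower order terms, the residual mean-square displacement is an explicit boundary integral. For a convex domain, no first order terms and disturbances bounded by $P$, it equals $P^2$ times the integral of the width of the domain in the normal direction. Linear sampled-data controllers that remove the initial state in finite time approach this value. We also identify the limit for every admissible, null controllable linear system on complex Hilbert spaces with disturbances in a ball. For an unstable string we compute the residual energy and, under Neumann control, its sharp order when a derivative of the disturbance is bounded.
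\end{abstract}

\section{Introduction}

\hspace{0.75cm}\textbf{General comments.} A disturbance is called matched when it enters a system through the same channel as the control. In finite dimension it can be attenuated as much as desired by high gain feedback \cite{Wi}. For partial differential equations there are now many feedback laws that remove a matched disturbance, provided that the measurements are exact and instantaneous. Since no sensor has these properties, one would like to know how much of the rejection survives a small measurement error. We answer this question for the best possible controller.\\

\textbf{Wave equations with boundary disturbance.} We study
\begin{equation}\label{wave}
u_{tt}=\Delta u+2\lambda(x)u_t+\alpha(x)\cdot\nabla u+\beta(x)u,\qquad (t,x)\in(0,\infty)\times\Omega,
\end{equation}
with an unknown disturbance $p$ and a control $U$, in three situations.

\medskip
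$\bullet$ Multidimensional Dirichlet case: $\Omega\subset\R^N$ is a smooth bounded domain and $u=p+U$ on $\Gamma=\partial\Omega$.

$\bullet$ Dirichlet-Neumann case: $\Omega=(0,L)$, $u(t,0)=0$ and $u_x(t,L)=p(t)+U(t)$.

$\bullet$ Dirichlet-Dirichlet case: $\Omega=(0,L)$, $u(t,0)=0$ and $u(t,L)=p(t)+U(t)$.

\medskip
\noindent The last two are the systems of Guzm\'an, Huerta and Parada \cite{GHP}. Write $E(t)=\frac12\int_0^L(u_t^2+u_x^2)\,dx$. For every $d>0$ they combine backstepping with the multivalued sign to obtain $E(t)\le Ce^{-2dt}E(0)$ for all sufficiently regular disturbances with $|p|\le P$. Their feedback laws read the boundary trace that equals $p+U$.\\

\textbf{Robust stabilization.} Suppose that the controller sees the whole state, but with an unknown error of norm at most $\eta$. The robust form of the estimate above would be
\begin{equation}\label{iss}
E(t)\le Ce^{-2dt}E(0)+g(\eta),\qquad g(\eta)\to0\ \text{ as }\eta\to0.
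\end{equation}
Let $\mathcal R(\eta)$ be the smallest worst-case time average of $E$ that a causal controller can guarantee. In the multidimensional case we average $\int_\Omega u^2dx$ instead. Precise definitions are in Section \ref{abs}. One has $\mathcal R(0)=0$, and \eqref{iss} requires that $\mathcal R(0^+)=\lim_{\eta\downarrow0}\mathcal R(\eta)$ also vanish. Our aim is to compute $\mathcal R(0^+)$.\\

\textbf{Earlier work.} Table \ref{lit} lists some results on matched boundary disturbances. Among the recent ones, \cite{CGP} treats a dynamic boundary condition and \cite{HP} obtains exponential rejection of $L^2_{loc}$ disturbances for a class of abstract systems. These results concern $\eta=0$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
Equation & Sign or sliding mode feedback & Active disturbance rejection\\ \hline
Wave, $N=1$ & \cite{GJ,GHP,CGP} & \cite{GJ,HP}\\
Wave, $N\ge2$ & & \cite{GZ}\\
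Heat, beam, Schr\"odinger & \cite{GH,JG,KG} & \cite{HP} and references there
\end{tabular}
\caption{Rejection of boundary disturbances from exact measurements.}\label{lit}
\end{table}

It is classical that small delays can destabilize linear boundary feedbacks for waves \cite{DLP,LRW}, and that a fixed input delay limits disturbance attenuation \cite{KK}. The obstruction found here is different: it holds for all controllers, and it does not tend to zero with the size of the imperfection. We do not know of an earlier result of this kind.\\

\textbf{Contribution.} We prove the following.

\begin{enumerate}
\item In the multidimensional Dirichlet case, with smooth coefficients and $|p(t,y)|\le P(y)$ for a continuous $P$,
\begin{equation}\label{main}
\mathcal R(0^+)=\int_\Gamma P(y)^2\,w(y)\,d\sigma(y),
\end{equation}
where $w>0$ is given by \eqref{w} (Theorem \ref{thmN}). No convexity is assumed. If $\lambda=0$ and $\alpha=0$, then $w(y)$ is the greatest depth, below the tangent plane at $y$, of the points of $\Omega$ visible from $y$. Smooth disturbances force this value against every controller, up to an arbitrarily small loss. Linear sampled-data controllers that remove the initial state in finite time approach it.

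\item In the Dirichlet-Neumann case, with continuous coefficients and $|p|\le P$, we have $\mathcal R(0^+)=P^2w_L$ with $w_L$ given by \eqref{wL}. For $\lambda=\alpha=0$ this is $2LP^2$. In the Dirichlet-Dirichlet case the residual energy is infinite (Theorem \ref{thm1}). Hence no controller achieves \eqref{iss} under the assumptions of \cite{GHP}.

\item In the Dirichlet-Neumann case a known bound on the $l$-th derivative of $p$ restores robustness. The optimal residual energy then has order $\eta^{4l/(2l+1)}$ (Theorem \ref{thmreg}).

\item For every admissible and null controllable system on complex Hilbert spaces, with $\|p(t)\|\le P$, we have $\mathcal R(0^+)=P^2\gamma^2$ for an open-loop invariant $\gamma$ (Theorem \ref{thmabs}). It vanishes for distributed inputs and for standard boundary inputs of heat, beam and Schr\"odinger equations (Remark \ref{zero}).
\end{enumerate}

The proofs reduce the problem to the cost of one short burst of disturbance. This reduction adapts the orthogonality argument of minimum variance control \cite{As}. In several dimensions the cost of a burst is the best constant in an observability inequality with a source term. We find it with defect measures \cite{Ge,Ta} and the boundary identity of G\'erard and Leichtnam \cite{GL}. The use of defect measures to obtain a sharp constant in terms of ray lengths follows Galkowski, Spence and Wunsch \cite{GSW}, who treated the Helmholtz resolvent.\\

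\textbf{Organization.} Sections \ref{abs}, \ref{multi} and \ref{one} treat the abstract, multidimensional and one-dimensional cases. Each ends with its main results. Section \ref{cr} contains final comments. The letter $c$ denotes positive constants that may change from line to line.

\section{Abstract case}\label{abs}

\hspace{0.75cm}Let $X,\U,Y$ be separable Hilbert spaces, let $A$ generate a strongly continuous semigroup on $X$, and let $C\in\mathcal L(X,Y)$. Consider
\begin{equation}\label{sys}
z'=Az+B(p+U),\qquad z(0)=z_0,\qquad m=z+n,
\end{equation}
where $m$ is the measurement and $n$ is the noise. We make the following assumptions (see \cite{TW} for the terminology).

\medskip
\noindent\textbf{(H1)} $B$ is admissible: $\Phi_tv=\int_0^te^{(t-s)A}Bv(s)\,ds$ is bounded from $L^2(0,t;\U)$ to $X$.

\noindent\textbf{(H2)} $(A,B)$ is null controllable in some time $T_0$.

\noindent\textbf{(A1)} $p$ is measurable, with values in a given closed bounded set $D\subset\U$.

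\noindent\textbf{(A2)} $n\in C([0,\infty);X)$ and $\|n(t)\|\le\eta$ for all $t$.

\medskip
\noindent Null controls are always chosen to depend linearly and boundedly on the state.

A controller knows its own output, so its information is
\[
\tilde m(t)=m(t)-\Phi_tU=e^{tA}z_0+\Phi_tp+n(t).
\]
We call \emph{controller} any map $\tilde m\mapsto U\in L^2_{loc}([0,\infty);\U)$ such that $U|_{(0,t)}$ depends only on $\tilde m|_{[0,t]}$, for every $t$. No linearity or continuity is required. A causal feedback $U\in F(m)$ reads $U\in F(\tilde m+\Phi U)$. Hence it defines a controller whenever its closed loop is uniquely solvable on bounded intervals, even if it is dynamic or multivalued.

The \emph{residual} of a controller is
\[
\sup_{z_0,p,n}\ \limsup_{T\to\infty}\frac1T\int_0^T\|Cz\|^2dt .
\]
The controller has \emph{finite effort} if this quantity is finite with $\|z\|^2+\|U\|^2$ in place of $\|Cz\|^2$. We let $\mathcal R(\eta)$ be the infimum of the residuals of the controllers with finite effort. It is nondecreasing in $\eta$. If $\eta=0$ and $B$ is injective, then $\tilde m$ determines $z_0$ and $p$ causally, so $\mathcal R(0)=0$.

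Let $S_t$ denote the right shift by $t$. For $\ep\ge0$ and an input $v$ put $Z_\ep[v](t)=(C\Phi_tv,\ep\Phi_tv,\ep v(t))$. The \emph{cost of a burst} $b\in L^2(0,\tau;\U)$ is
\begin{equation}\label{q}
q^T_{\tau,\ep}(b)=\inf\left\{\|Z_\ep[v]\|^2_{L^2(0,T)}\ :\ v=b\text{ on }(0,\tau)\right\},\qquad q_{\tau,\ep}=q^\infty_{\tau,\ep}.
\end{equation}

\subsection{Lower bound}

\hspace{0.75cm}A short burst produces a small state, so the noise can hide it until it is over.

\begin{prop}\label{low}
Let $0<\tau\le1$, $\tau<T<\infty$, $\ep\ge0$ and $\delta>0$. Let $b\in L^2(0,\tau;\U)$ satisfy $2\|\Phi_2\|\,\|b\|_{L^2}\le\eta$. For every controller and every $z_0$ there are signs $s_k=\pm1$ and a noise satisfying \textbf{(A2)} such that $p=\sum_{k\ge0}s_kS_{k\tau}b$ gives
\[
\liminf_{t\to\infty}\frac1t\int_0^t\left(\|Cz\|^2+\ep^2\|z\|^2+\ep^2\|p+U\|^2\right)ds\ \ge\ \frac{q^T_{\tau,\ep}(b)}{\tau}-\delta .
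\]
\end{prop}

\begin{pf}
Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\tau]$ and to $0$ on $[2\tau,\infty)$. For any choice of signs set
\[
n(t)=-\int_0^t\chi(t-s)e^{(t-s)A}Bp(s)\,ds .
\]
This function is continuous and $\|n(t)\|\le\sqrt2\,\|\Phi_2\|\,\|b\|\le\eta$. With this noise, $\tilde m(t)$ depends on $p$ only through its values before $t-\tau$. Hence $U$ on $(0,(k+1)\tau)$ depends only on $s_0,\dots,s_{k-1}$.

Fix an integer $M>T/\tau$ and suppose that the signs with index below $jM$ have been chosen. Let $\mathbb E$ be the average over the $2^M$ choices of the next $M$ signs, and put $Z=(Cz,\ep z,\ep(p+U))$. For $jM\le k<(j+1)M$, the input $v_k=\mathbb E[s_k(p+U)]$ vanishes on $(0,k\tau)$ and equals $S_{k\tau}b$ on $(k\tau,(k+1)\tau)$. The plant is linear, so $\mathbb E[s_kZ]=Z_\ep[v_k]$. On $I_j=(jM\tau,(j+1)M\tau)$, Bessel's inequality gives
\[
\mathbb E\|Z\|^2_{L^2(I_j)}\ge\sum_k\|Z_\ep[v_k]\|^2_{L^2(I_j)}\ge(M-T/\tau)\,q^T_{\tau,\ep}(b).
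\]
Some choice of the $M$ signs does at least as well as the average. We make this choice for $j=0,1,2,\dots$ in turn. The result follows if $M$ is large.
\end{pf}

If $b$ is smooth and compactly supported, the noise above is a state generated by a smooth input. So the proposition does not rely on a loss of regularity of the measurement.

\subsection{Feedback design}

\hspace{0.75cm}We write $p_k(t)=p(k\tau+t)$ for $0<t<\tau$.

\begin{prop}\label{up}
Let $\tau,\ep,\delta>0$. There are constants $T_1,c$ and a linear controller with finite effort, using only the samples $m(k\tau)$, with the following properties for every $\eta$. The state $z(t)$ does not depend on $z_0$ for $t\ge T_1$, it satisfies $\|z(t)\|\le c(\|p\|_\infty+\eta)$ for $t\ge T_1$, and
\begin{equation}\label{upest}
\limsup_{t\to\infty}\left(\frac1t\int_0^t\|Cz\|^2ds\right)^{1/2}\le\sup_k\left(\frac{q_{\tau,\ep}(p_k)}\tau\right)^{1/2}+\delta\|p\|_\infty+c\eta .
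\end{equation}
\end{prop}

\begin{pf}
The square integrable triples $Z_\ep[v]$ form a closed, shift invariant subspace $\K$ of $L^2(0,\infty;Y\times X\times\U)$. By \textbf{(H2)}, the square integrable triples $(Cz,\ep z,\ep v)$ of trajectories starting at $\zeta\in X$ form a translate of $\K$. Its element of least norm $H_\infty\zeta$ is orthogonal to $\K$, and is linear and bounded in $\zeta$. Let $G_\infty\zeta$ be the corresponding input.

Tails of optimal trajectories are optimal, so
\[
\int_t^\infty\|H_\infty\zeta\|^2ds\le c\|z(t)\|^2\le c\ep^{-2}\|H_\infty\zeta(t)\|^2 .
\]
Thus the tail integral decays exponentially. So does $\|z(t)\|^2\le c\int_{t-1}^t(\|z\|^2+\|v\|^2)ds$. Let $G\zeta$ be equal to $G_\infty\zeta$ up to the time $T_1-T_0$, followed by a null control, and let $H\zeta$ be its triple. Given $\delta'>0$, for large $T_1$ we have
\begin{equation}\label{trunc}
\sum_{k\ge0}\|H-H_\infty\|_{\mathcal L(X,L^2(k\tau,(k+1)\tau))}\le\delta' .
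\end{equation}
The controller is
\begin{equation}\label{law}
U=\sum_{k\ge0}S_{k\tau}G\iota_k,\qquad \iota_0=m(0),\qquad \iota_{k+1}=m((k+1)\tau)-e^{\tau A}m(k\tau)-\Phi_\tau\big(U(k\tau+\cdot)\big).
\end{equation}
Note that $\iota_{k+1}=\Phi_\tau p_k+n((k+1)\tau)-e^{\tau A}n(k\tau)$. We analyze the closed loop by superposition.

The initial state contributes $Hz_0$, which vanishes after $T_1$.

The noise sample $n(k\tau)$ contributes $n(k\tau)$ to $\iota_k$ and $-e^{\tau A}n(k\tau)$ to $\iota_{k+1}$. Starting from rest, the input $G\zeta$ produces the state $-e^{tA}\zeta$ for $t\ge T_1$. Hence the two contributions cancel after the time $(k+1)\tau+T_1$, and the total effect of the noise is at most $c\eta$.

The block $p_k$ contributes the trajectory that starts from rest at the time $k\tau$, with the input $p_k$ followed by $G\Phi_\tau p_k$. It also vanishes after $(k+1)\tau+T_1$. This proves the bound on $z$ and the finite effort. Let $Y_k$ be the triple obtained with $G_\infty$ in place of $G$. Then
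\[
Y_k\in S_{k\tau}\K,\qquad Y_k\perp S_{(k+1)\tau}\K,\qquad\|Y_k\|^2=q_{\tau,\ep}(p_k).
\]
So the $Y_k$ are mutually orthogonal. By \eqref{trunc}, the norm in $L^2(0,M\tau)$ of the response to $p$ is at most
\[
\Big(\sum_{k<M}q_{\tau,\ep}(p_k)\Big)^{1/2}+\delta'\|\Phi_\tau\|\sqrt{M\tau}\,\|p\|_\infty .
\]
This gives \eqref{upest}.
\end{pf}

Since \eqref{law} removes the initial state in finite time, it provides every decay rate $d$ at once.

\subsection{Conclusion}

\hspace{0.75cm}Define $\gamma\ge0$ by
\begin{equation}\label{gamma}
\gamma^2=\inf_{\tau,\ep>0}\ \sup_{\|b\|_{L^2(0,\tau)}=1}q_{\tau,\ep}(b).
\end{equation}
To use Proposition \ref{low} we need nearly extremal bursts that are bounded pointwise.

\begin{lem}\label{harm}
If the spaces are complex, then for every $\ep>0$,
\[
\liminf_{\tau\to0}\ \sup_{\|b\|_\infty\le1}\tau^{-1}q_{\tau,\ep}(b)\ge\gamma^2 .
\]
\end{lem}

\begin{pf}
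The shifts form a semigroup of isometries of $\K$ with $\bigcap_tS_t\K=\{0\}$. By Cooper's theorem \cite{Co} there are a Hilbert space $\mathcal N$ and a unitary map $\mathcal V:\K\to L^2(0,\infty;\mathcal N)$ that commutes with shifts. Given an input $v$ and $t>0$, choose $\tilde v=v$ on $(0,t)$ with $Z_\ep[\tilde v]\in\K$, and put $Wv=\mathcal VZ_\ep[\tilde v]$ on $(0,t)$. Two choices differ by an element of $S_t\K$. So $W$ is well defined, causal and shift invariant, and
\[
q_{t,\ep}(v)=\operatorname{dist}(Z_\ep[\tilde v],S_t\K)^2=\|Wv\|^2_{L^2(0,t)}.
\]
By \textbf{(H1)} and \textbf{(H2)} this is at most $ce^{ct}\|v\|^2_{L^2(0,t)}$. Hence $e^{-at}We^{at}$ is bounded on $L^2(0,\infty)$ for some $a>0$. It therefore has a bounded analytic transfer function $\widehat W$ on $\re s>0$ \cite{We}.

For $\sigma,t>0$ we have $\gamma\le e^{(a+\sigma)t}\sup_{\re s=\sigma}\|\widehat W(s)\|$. Letting $t\to0$, we find $s_0$ with $\re s_0=\sigma$ and unit vectors $u,u'$ such that $|\langle\widehat W(s_0)u,u'\rangle|\ge\gamma-1/\sigma$. Fix $\tau$ and consider the entire function
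\[
F(s)=\frac1\tau\int_0^\tau e^{-(a+s)t}\big\langle W(e^{(a+s)\cdot}u)(t),u'\big\rangle\,dt .
\]
For $\re s>0$, Plancherel's theorem gives $F(s)=\int\langle\widehat W(s+i\omega)u,u'\rangle k_\tau(\omega)\,d\omega$, where $k_\tau$ is the Fej\'er probability density. So $F$ is bounded there. Cauchy's estimate gives $\|\widehat W(s_0+i\omega)-\widehat W(s_0)\|\le c\min\{1,|\omega|/\sigma\}$, whence $|F(s_0)|\ge\gamma-o(1)$ as $\sigma\to\infty$. By the Phragm\'en-Lindel\"of principle the same lower bound holds at some imaginary $s$. At such a point $|F(s)|^2\le\tau^{-1}q_{\tau,\ep}(e^{(a+s)t}u)$, and this burst is bounded by $e^{a\tau}$. Thus the supremum in the statement is at least $e^{-2a\tau}\gamma^2$.
\end{pf}

\begin{thm}\label{thmabs}
Assume \textbf{(H1)} and \textbf{(H2)}. Let the spaces be complex and let $D$ be the ball of radius $P$ centered at $0$. Then $\mathcal R(\eta)\ge P^2\gamma^2$ for every $\eta>0$, and $\mathcal R(0^+)=P^2\gamma^2$.
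\end{thm}

\begin{pf}
Proposition \ref{up} gives $\mathcal R(0^+)\le P^2\gamma^2$. For the converse, fix $\eta>0$ and a controller with finite effort and residual $R$. Let $M$ bound the upper limits of the time averages of $\|z\|^2+\|p+U\|^2$. For $\ep>0$ we have $q^T_{\tau,\ep}(b)\uparrow q_{\tau,\ep}(b)$ as $T\to\infty$, by taking a weak limit of minimizing inputs. A burst bounded by $P$ has norm at most $P\sqrt\tau$, so Proposition \ref{low} applies to it for small $\tau$. With Lemma \ref{harm} we get $R+\ep^2M\ge P^2\gamma^2$. Let $\ep\to0$.
\end{pf}

\begin{rem}\label{zero}
For $\tau,\ep\le1$ we have $q_{\tau,\ep}(b)\le(\ep^2+c\|\Phi_\tau\|^2)\|b\|^2$. So, under \textbf{(H1)} and \textbf{(H2)} and for real or complex spaces, $\mathcal R(0^+)=0$ whenever $\|\Phi_\tau\|\to0$ as $\tau\to0$. This is the zero-class property of \cite{JPP}. It holds for bounded $B$. It holds for analytic semigroups if $B$ maps into an extrapolation space $X_{-a}$ with $a<1/2$, as for the heat equation with Neumann input. By the direct Ingham inequality, it holds if $\dim\U<\infty$ and $A$ is skew-adjoint with compact resolvent and simple eigenvalues whose gaps tend to infinity, as for the usual Schr\"odinger and Euler-Bernoulli equations on an interval.
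\end{rem}

\begin{rem}\label{delay}
A small known delay $h$ has the same effect as a small noise. A controller that sees only $z(t-h)$ has the dependence on the signs used in Proposition \ref{low} as soon as $\tau\le h$. Conversely, from $z(t-h)$ and $U$ it can compute $z(t)$ with an error $O(\sqrt h)$. So each value of $\mathcal R(0^+)$ found in this paper is also the limit of the optimal residual as $h\to0$.
\end{rem}

\section{Multidimensional Dirichlet case}\label{multi}

\hspace{0.75cm}Let $\Omega\subset\R^N$, $N\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. Let $\lambda,\alpha,\beta$ be real and smooth on $\overline\Omega$, extended to $\R^N$ with compact support. Consider \eqref{wave} with $u=p+U$ on $\Gamma$. We take
\[
X=L^2(\Omega)\times H^{-1}(\Omega),\quad\U=L^2(\Gamma),\quad C(u,u_t)=u\in L^2(\Omega),\quad D=\{p:|p(y)|\le P(y)\text{ a.e.}\},
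\]
where $P\ge0$ is continuous on $\Gamma$. With $\Box=\partial_t^2-\Delta$, the adjoint problem is
\begin{equation}\label{adj}
\Box\phi+2\lambda\phi_t+\operatorname{div}(\alpha\phi)-\beta\phi=f,\qquad\phi|_\Gamma=0 .
\end{equation}
We use two known facts about its finite energy solutions.

\medskip
\noindent\textbf{(F1)} On a bounded time interval, $\sup_t\|(\phi,\phi_t)\|_{H^1_0\times L^2}$ and $\|\partial_\nu\phi\|_{L^2}$ are bounded by a constant times $\|f\|_{L^2}+\|(\phi,\phi_t)(t_0)\|_{H^1_0\times L^2}$, for any $t_0$ in the interval \cite{LLT}.

\noindent\textbf{(F2)} For large $T$, $\|(\phi,\phi_t)(0)\|_{H^1_0\times L^2}\le c\big(\|\partial_\nu\phi\|_{L^2((0,T)\times\Gamma)}+\|f\|_{L^2((0,T)\times\Omega)}\big)$ \cite{BLR,DZZ}.

\medskip
\noindent They imply \textbf{(H1)} and \textbf{(H2)}. Fix $T>\operatorname{diam}\Omega+2$ for which \textbf{(F2)} holds. If $u$ starts from rest with boundary value $v$, then
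\begin{equation}\label{dual}
\int_0^T\!\!\int_\Omega uf+\int_0^T\!\!\int_\Gamma v\,\partial_\nu\phi=\langle u(T),\phi_t(T)+2\lambda\phi(T)\rangle-\langle u_t(T),\phi(T)\rangle .
\end{equation}

\subsection{The geometric weight}

\hspace{0.75cm}For $y\in\Gamma$ and $\theta\in\mathbb S^{N-1}$ set
\[
\kappa(x,\theta)=2\lambda(x)-\alpha(x)\cdot\theta,\qquad K(y,\theta,s)=\int_0^s\kappa(y+s'\theta,\theta)\,ds',\qquad J(y,\theta,R)=\int_0^Re^{K(y,\theta,s)}ds .
\]
Let $\ell(y,\theta)=\sup\{R\ge0:y+s\theta\in\Omega\text{ for }0<s\le R\}$, and define
\begin{equation}\label{w}
w(y)=\sup_{\theta\cdot\nu(y)<0}|\theta\cdot\nu(y)|\;J\big(y,\theta,\ell(y,\theta)\big).
\end{equation}
A wave emitted at $y$ in the direction $\theta$ enters with flux $|\theta\cdot\nu|$, is amplified by $e^K$, and is out of reach of the control during the time $\ell$.

Define $\bar\ell$ and $\bar w$ in the same way with $\overline\Omega$ in place of $\Omega$, so that rays continue past tangential contacts. Our lower bound involves $w$ and our upper bound involves $\bar w$. Let $r$ be a smooth function, positive in $\Omega$ and negative outside $\overline\Omega$, that equals the signed distance to $\Gamma$ near $\Gamma$.

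\begin{lem}\label{sard}
The function $w$ is lower semicontinuous, $\bar w$ is upper semicontinuous, and $w=\bar w$ almost everywhere.
\end{lem}

\begin{pf}
Where $\theta\cdot\nu(y)<0$, the condition $y+(0,R]\theta\subset\Omega$ is open in $(y,\theta)$. Also, $\bar\ell$ is upper semicontinuous on the compact set $\Gamma\times\mathbb S^{N-1}$. This gives the first two assertions.

For $k\ge2$ consider the tuples $(y,\theta,s_1,\dots,s_k)$ with $\theta\cdot\nu(y)<0$ and $0<s_1<\dots<s_k$. Put $F_i=r(y+s_i\theta)$. The tuples at which all the $F_i$ vanish and the $dF_i$ are independent form a smooth manifold $\mathcal M_k$. By Sard's theorem, almost every $y$ is a regular value of all the projections $\mathcal M_k\to\Gamma$. Fix such a $y$, and a $\theta$ with $\theta\cdot\nu(y)<0$.

We claim that the normals $e_i=\nabla r(y+s_i\theta)$ at the points where the ray is tangent to $\Gamma$ are linearly independent. If not, take a minimal dependent family $e_1,\dots,e_k$. Then $k\ge2$, and there is a relation $\sum c_ie_i=0$, unique up to a factor, with all $c_i\ne0$. Since $e_i\perp\theta$, we have $dF_i=e_i\cdot(dy+s_i\,d\theta)$. By transversality, a vector orthogonal to both $\theta$ and $T_y\Gamma$ is zero. So $\sum a_i\,dF_i=0$ implies $\sum a_ie_i=\sum a_is_ie_i=0$. Then $(a_i)$ and $(a_is_i)$ are both multiples of $(c_i)$, which forces $a=0$. Thus our tuple lies in $\mathcal M_k$. On the tangent space of $\mathcal M_k$,
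\[
0=\sum_i\frac{c_i}{s_i}\,dF_i=\Big(\sum_i\frac{c_i}{s_i}e_i\Big)\cdot dy .
\]
The vector in parentheses is nonzero and orthogonal to $\theta$, so it is not orthogonal to $T_y\Gamma$. Hence $y$ is a critical value. This contradiction proves the claim.

So there are finitely many tangencies, and there is $e\perp\theta$ with $e\cdot e_i=1$ for all $i$. Let $R<\bar\ell(y,\theta)$ with $y+R\theta\in\Omega$. The segment $y+(0,R]\theta$ lies in $\overline\Omega$ and meets $\Gamma$ only at tangencies. Near each of them $\partial_\epsilon\, r(y+s(\theta+\epsilon e))>0$. Therefore $y+(0,R](\theta+\epsilon e)\subset\Omega$ for small $\epsilon>0$. It follows that $w(y)\ge|\theta\cdot\nu|J(y,\theta,R)$, and so $w(y)\ge\bar w(y)$. The reverse inequality is clear.
\end{pf}

\subsection{Lower bound}

\begin{prop}\label{burst}
Let $\delta>0$. For every small enough $\tau$ there is $b\in C_c^\infty((0,\tau)\times\Gamma)$ with $|b(t,y)|\le P(y)$ and
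\[
q^T_{\tau,0}(b)\ge\tau\Big(\int_\Gamma P^2w\,d\sigma-\delta\Big).
\]
\end{prop}

\begin{pf}
Approximate $w$ strictly from below by a continuous function $w_1$. Each point of $\Gamma$ has a neighborhood on which a single pair $(\theta,R)$ satisfies $\theta\cdot\nu<0$, $y+(0,R]\theta\subset\Omega$ and $|\theta\cdot\nu|J(y,\theta,R)>w_1$. We can therefore choose finitely many disjoint open sets $O_i\subset\Gamma$ with such pairs $(\theta_i,R_i)$, and functions $\chi_i\in C_c^\infty(O_i)$ and $\vartheta_i\in C_c^\infty([0,R_i))$ with $0\le\chi_i\le P$ and $0\le\vartheta_i\le1$, so that
\[
I_i=\int_\Gamma\chi_i^2\,|\theta_i\cdot\nu|\int_0^{R_i}\vartheta_i(s)e^{K(y,\theta_i,s)}ds\,d\sigma\qquad\text{satisfy}\qquad I=\sum_iI_i\ge\int_\Gamma P^2w\,d\sigma-\frac\delta2 .
\]
Let $\zeta\in C_c^\infty(0,\tau)$ with $0\le\zeta\le1$. Let $F$ be smooth and periodic with $|F'|\le1$, and let $F_2$ be the mean of $F'^2$. For large frequencies $k_i$ put
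\[
b(t,y)=\sum_i\chi_i(y)\,\zeta(t)\,F'\big(k_i(t-\theta_i\cdot y)\big).
\]

We build a test function for each $i$, omitting the index. The map $(y,s)\mapsto y+s\theta$ is injective on $O\times[0,R)$, because the segments do not return to $\Gamma$. Its Jacobian is $|\theta\cdot\nu(y)|$. On this tube define
\[
a(t,y+s\theta)=\chi(y)\,\zeta(t-s)\,e^{-K(y,\theta,s)/2}\int_s^R\vartheta(s')e^{K(y,\theta,s')}ds',
\]
and extend $a$ by zero. Near $\operatorname{supp}\chi$ solve $|\nabla\psi|=1$ with $\psi=\theta\cdot x$ and $\partial_\nu\psi=|\theta\cdot\nu|$ on $\Gamma$. Then solve the transport equation
\[
2(\partial_t+\nabla\psi\cdot\nabla)a^\flat+(\Delta\psi+2\lambda-\alpha\cdot\nabla\psi)a^\flat=0,\qquad a^\flat=a\ \text{ on }\Gamma .
\]
Its characteristics leave $\Omega$ as time increases. So, for $t\ge0$, the function $a^\flat$ is supported in $t<\tau$ and within distance $\tau$ of $\operatorname{supp}\chi$. For small $\tau$ it is thus defined on all of $[0,T]\times\overline\Omega$. The function
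\[
\phi=k^{-1}\big[a\,F(k(t-\theta\cdot x))-a^\flat F(k(t-\psi))\big]
\]
vanishes on $\Gamma$ and near $t=T$. Differentiating, we see that it solves \eqref{adj} with
\[
f=-2\chi(y)\zeta(t-s)\vartheta(s)e^{K/2}F'(k(t-\theta\cdot x))+O(k^{-1}),\qquad\partial_\nu\phi=2|\theta\cdot\nu|\,a\,F'(k(t-\theta\cdot y))+O(k^{-1}).
\]
Moreover, $\partial_\nu\phi$ is supported in $(0,\tau)\times O$. As $k_i\to\infty$,
\[
f_i\rightharpoonup0,\qquad\limsup\|f_i\|^2\le4F_2\|\zeta\|^2I_i,\qquad\int_0^\tau\!\!\int_\Gamma b\,\partial_\nu\phi_i\to2F_2\|\zeta\|^2I_i .
\]
Choosing the $k_i$ large one after the other makes the $f_i$ almost orthogonal. Apply \eqref{dual} to $\sum\phi_i$. For every input $v$ equal to $b$ on $(0,\tau)$ we obtain
\[
\int_0^T\!\!\int_\Omega u^2\ge\frac{\big(\sum_i\iint b\,\partial_\nu\phi_i\big)^2}{\|\sum_if_i\|^2}\ge F_2\|\zeta\|^2I-o(1),
\]
where $o(1)$ does not depend on $v$. Finally, $F_2$ and $\|\zeta\|^2/\tau$ can be taken arbitrarily close to $1$.
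\end{pf}

\subsection{A sharp observability inequality}

\begin{prop}\label{obs}
Let $\omega\in C(\Gamma)$ with $\omega>\bar w$. There are $\tau\in(0,1)$ and $M>0$ such that every finite energy solution of \eqref{adj} on $(0,T)$ satisfies
\begin{equation}\label{obsineq}
\int_0^\tau\!\!\int_\Gamma\frac{|\partial_\nu\phi|^2}{\omega}\le\int_0^T\!\!\int_\Omega f^2+M^2\int_\tau^T\!\!\int_\Gamma|\partial_\nu\phi|^2 .
\end{equation}
\end{prop}

\begin{pf}
Suppose not. Then there are $\tau_j\to0$ and solutions $\phi_j$, with sources $f_j$ and traces $g_j=\partial_\nu\phi_j$, such that
\begin{equation}\label{contra}
\int_0^{\tau_j}\!\!\int_\Gamma\frac{g_j^2}\omega=1,\qquad\limsup\|f_j\|^2\le1,\qquad\int_{\tau_j}^T\!\int_\Gamma g_j^2\to0 .
\end{equation}
Continue them to $I=(-1,T)$ with $f_j=0$ for $t<0$. By \textbf{(F1)} and \textbf{(F2)}, the energies are uniformly bounded and $g_j$ is bounded in $L^2(I\times\Gamma)$. We pass to subsequences freely. The weak limit of $\phi_j$ has zero normal derivative on $(0,T)\times\Gamma$, so subtracting it preserves \eqref{contra}. We may thus assume that $\phi_j\rightharpoonup0$ in $H^1$ and $f_j\rightharpoonup0$ in $L^2$.

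Let $\mu^\Gamma$ be the weak limit of $g_j^2\,dt\,d\sigma$, and let $\mu_0^\Gamma$ be its part on $\{t=0\}$. By \eqref{contra},
\begin{equation}\label{atom}
\int_\Gamma\omega^{-1}d\mu_0^\Gamma\ge1 .
\end{equation}

$\bullet$ \underline{The defect measure}

\smallskip
Extend $\phi_j$ and $f_j$ by zero outside $\Omega$, and take the microlocal defect measure of $(\partial_t\phi_j,\nabla\phi_j,f_j)$ on $I\times\R^N$ \cite{Ge,Ta}. Denote the dual variables by $(\xi_0,\xi)$. The d'Alembertian of the extension is a bounded sequence in $L^2$ plus a single layer with density $g_j$. It is bounded in $H^{-3/4}_{loc}$, so it tends to zero in $H^{-1}_{loc}$. By the localization principle, the measure of $(\partial_t\phi_j,\nabla\phi_j)$ is a scalar multiple of $(\xi_0,\xi)\otimes(\xi_0,\xi)$ and is carried by the cone $\xi_0^2=|\xi|^2$.

On this cone put $\theta=-\xi/\xi_0$. We obtain a measure $\mu\ge0$ on $I\times\overline\Omega\times\mathbb S^{N-1}$ and a real function $h$ such that
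\begin{equation}\label{lim}
\langle\mathbf b\,\partial_t\phi_j,\partial_t\phi_j\rangle\to\int b\,d\mu,\qquad\re\langle f_j,\mathbf b\,\partial_t\phi_j\rangle\to\int bh\,d\mu,\qquad\int h^2d\mu\le1 .
\end{equation}
Here $\mathbf b$ is any compactly supported pseudodifferential operator of order zero whose principal symbol on the cone is a real function $b(t,x,\theta)$. The existence of $h$ and its bound follow from the positivity of the matrix measure. Replacing a derivative $\partial_t$ by $\partial_{x_i}$ multiplies $b$ by $-\theta_i$. Since the energies are bounded, the marginal of $\mu$ in $t$ has a bounded density.

Near $\Gamma$ we use normal coordinates $(r,y)$. There \eqref{lim} also holds for tangential operators, which act in $(t,y)$ and depend smoothly on $r$. Indeed, let $\Psi$ be a microlocal cutoff equal to the identity near the cone and to zero near the conormals of the surfaces $r=\text{const}$. Then $(1-\Psi)\nabla_{t,x}\phi_j\to0$ in $L^2_{loc}$, and the product of a tangential operator with $\Psi$ is pseudodifferential \cite[Theorem 18.1.35]{Ho}. For the same reason, tangential operators of negative order send $\nabla_{t,x}\phi_j$ to zero strongly.

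\smallskip
$\bullet$ \underline{The transport identity}

\smallskip
Set $\mathcal X=\partial_t+\theta\cdot\nabla_x$, $\theta_r=\theta\cdot\nabla r$ and
\[
\Lambda(b)=\int\big(\mathcal Xb+(h-\kappa)b\big)\,d\mu .
\]
Let $b$ be a polynomial in $\theta$ whose coefficients are smooth and compactly supported in $I$ times a boundary chart. Write $\theta'=\theta-\theta_r\nabla r$. Since $\theta_r^2=1-|\theta'|^2$, we have $b=b_0+b_1\theta_r$ with $b_0,b_1$ polynomial in $\theta'$. Choose compactly supported tangential operators $A_0,A_1$ of order zero, with real principal symbols equal to $b_k(t,x,-\xi'/\xi_0)$ for $|\xi'|\le2|\xi_0|$. Put $Q=A_0\partial_t-A_1\partial_r$. Its symbol on the cone is $i\xi_0b$, and $Q\phi_j=A_1g_j$ on $\Gamma$. Green's formula in $I\times\Omega$ gives
\[
\langle\Box\phi_j,Q\phi_j\rangle-\langle Q^*\phi_j,\Box\phi_j\rangle-\langle\phi_j,[\Box,Q]\phi_j\rangle=-\langle g_j,A_1g_j\rangle_{I\times\Gamma}.
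\]
Here $[\Box,Q]=C_2+C_1\partial_r+C_0\partial_r^2$ with $C_k$ tangential of order $k$. After one integration by parts, which has no boundary term, the third term is a quadratic form in $\phi_j$ and its first derivatives. In this form the identity extends from smooth to finite energy solutions by \textbf{(F1)}.

On the cone, the principal symbol of $[\Box,Q]$ is $\{|\xi|^2-\xi_0^2,\xi_0b\}=-2\xi_0^2\,\mathcal Xb$. Moreover, in $L^2(I\times\Omega)$ we have $(Q+Q^*)\phi_j\to0$ and $\Box\phi_j=f_j-2\lambda\partial_t\phi_j-\alpha\cdot\nabla\phi_j+o(1)$. So \eqref{lim} yields
\[
\Lambda(b)=-\tfrac12\lim_j\re\langle g_j,A_1g_j\rangle_{I\times\Gamma}.
\]
This is the identity of \cite{GL}, with a source term. For $b$ supported away from $\Gamma$, the same computation with $Q=\mathbf b\,\partial_t$ gives $\Lambda(b)=0$. Using a partition of unity we draw three consequences, where $a=a(t,x)$ is smooth and compactly supported near $\Gamma$.
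\begin{enumerate}
\item[(i)] $\Lambda(b)=0$ for every $b\in C_c^1$ supported in $0<t<T$.
\item[(ii)] $\Lambda(a\,\Pi(\theta_r^2))=0$ for every polynomial $\Pi$.
\item[(iii)] $\Lambda(a\,\theta_r)=-\frac12\int a\,d\mu^\Gamma$.
\end{enumerate}
For (i) we used that $g_j\to0$ locally in $t>0$, and that polynomials in $\theta$ are dense in $C^1$.

\smallskip
$\bullet$ \underline{The jump at $t=0$}

\smallskip
Along a sequence $t_0\downarrow0$, the time averages of $\mu$ over $(0,t_0)$ and over $(-t_0,0)$ converge to measures $\mu_+$ and $\mu_-$ on $\overline\Omega\times\mathbb S^{N-1}$. Use (ii) and (iii) with $a(x)(1-|t|/t_0)_+$ in place of $a$. Lipschitz functions of $t$ are allowed because the marginal has a bounded density. In the limit, after approximating $|\theta_r|$ uniformly by polynomials in $\theta_r^2$, we get
\[
\int a|\theta_r|\,d(\mu_+-\mu_-)=0,\qquad\int a\,\theta_r\,d(\mu_+-\mu_-)=\frac12\int a\,d\mu_0^\Gamma .
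\]
We add these identities for $a\ge0$ and discard the nonpositive term in $\mu_-$. This gives $\int a\,d\mu_0^\Gamma\le4\int a\,(\theta_r)_+d\mu_+$, which extends to continuous $a$. Let $a$ decrease to $\omega^{-1}\mathbf 1_\Gamma$. By \eqref{atom},
\begin{equation}\label{jump}
1\le\int_{x\in\Gamma}\frac{4(\theta_r)_+}{\omega}\,d\mu_+ .
\end{equation}

$\bullet$ \underline{A Riccati equation along the rays}

\smallskip
Let $\varrho\ge0$ be smooth and bounded on $\R^N$, with zero set exactly $\overline\Omega$. Let $\chi(t)\ge0$ be smooth, equal to $1$ for $t\le\operatorname{diam}\Omega+1$ and to $0$ near $T$. For $k>0$ solve
\[
\mathcal Xb_k=\kappa b_k+\tfrac14b_k^2-k\chi(t)\varrho(x),\qquad b_k|_{t=T}=0,
\]
backward in time along straight lines. In this direction the source is nonnegative and the quadratic term is dissipative. So $b_k$ is globally defined, smooth and nonnegative, and it vanishes near $T$. On $\overline\Omega$,
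\[
\mathcal Xb_k+(h-\kappa)b_k=\tfrac14b_k^2+hb_k\ge-h^2 .
\]
Applying (i) to $\min\{t_+/t_0,1\}\,b_k$ and letting $t_0\to0$, we get $\int b_k(0,\cdot)\,d\mu_+\le\int h^2d\mu\le1$.

Fix $y\in\Gamma$ and $\theta$ with $\theta_r>0$, and put $B_k(s)=b_k(s,y+s\theta,\theta)$. There are values $s>\bar\ell(y,\theta)$, arbitrarily close to $\bar\ell$, with $y+s\theta\notin\overline\Omega$. At such a value $B_k(s)\to\infty$ as $k\to\infty$. On $[0,s]$ we have $B_k>0$ and $(4/B_k)'\ge-\kappa\,(4/B_k)-1$. Therefore
\[
\frac4{B_k(0)}\le J(y,\theta,s)+\frac{4e^{K(y,\theta,s)}}{B_k(s)} .
\]
It follows that $\liminf_kb_k(0,y,\theta)\ge4/J(y,\theta,\bar\ell)\ge4\theta_r/\bar w(y)$. Fatou's lemma now gives
\[
\int_{x\in\Gamma}\frac{4(\theta_r)_+}{\bar w}\,d\mu_+\le1 .
\]
By upper semicontinuity, $\max_\Gamma\bar w/\omega<1$. This contradicts \eqref{jump}.
\end{pf}

\subsection{Conclusion}

\begin{thm}\label{thmN}
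Let $\Omega$ be a smooth bounded domain, let $\lambda,\alpha,\beta$ be smooth, and let $P\ge0$ be continuous on $\Gamma$. Consider \eqref{wave} with $u=p+U$ on $\Gamma$ and $|p(t,y)|\le P(y)$, with noise measured in $L^2(\Omega)\times H^{-1}(\Omega)$. Put $E_*=\int_\Gamma P^2w\,d\sigma$ and let $\delta>0$.
\begin{enumerate}
\item[(a)] For every $\eta>0$, every controller and every initial state, there are a smooth disturbance with $|p|\le P$ and a noise of size at most $\eta$ such that
\[
\liminf_{t\to\infty}\frac1t\int_0^t\!\!\int_\Omega u^2\ge E_*-\delta .
\]
\item[(b)] There are a constant $c$ and a linear sampled-data controller, which removes the initial state in finite time, such that for every $\eta$, every disturbance with $|p|\le P$ and every noise of size at most $\eta$,
\[
\limsup_{t\to\infty}\frac1t\int_0^t\!\!\int_\Omega u^2\le E_*+\delta+c\eta^2 .
\]
\end{enumerate}
In particular $\mathcal R(0^+)=E_*$, whereas $\mathcal R(0)=0$.
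\end{thm}

\begin{pf}
Part (a) follows from Propositions \ref{burst} and \ref{low}, with $\ep=0$ and $\tau$ small.

For (b), Lemma \ref{sard} gives a continuous $\omega>\bar w$ with $\int P^2\omega<E_*+\delta/2$. Take $\tau$ and $M$ from Proposition \ref{obs}. Let $b\in L^2((0,\tau)\times\Gamma)$ and write $\|b\|_\omega^2=\iint\omega b^2$. By \eqref{obsineq}, the functional
\[
\big(f,\ M\partial_\nu\phi|_{(\tau,T)}\big)\longmapsto-\int_0^\tau\!\!\int_\Gamma b\,\partial_\nu\phi
\]
is well defined and has norm at most $\|b\|_\omega$. By the Riesz theorem there are $u^\sharp$ and an input $v$, equal to $b$ on $(0,\tau)$, such that
\[
\|u^\sharp\|^2+M^{-2}\|v\|^2_{L^2((\tau,T)\times\Gamma)}\le\|b\|_\omega^2,\qquad\iint u^\sharp f+\iint v\,\partial_\nu\phi=0\quad\text{for all }\phi .
\]
Compare this with \eqref{dual}. Solutions $\phi$ with zero final data show that $u^\sharp$ is the wave generated by $v$. Arbitrary final data then show that this wave is at rest at the time $T$. Hence $q_{\tau,\ep}(b)\le(1+c\ep^2)\|b\|_\omega^2$. If $|b|\le P$, this is at most $(1+c\ep^2)\tau\int P^2\omega$. We conclude by Proposition \ref{up} with $\ep$ small.
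\end{pf}

\begin{rem}
The potential $\beta$ does not affect $E_*$. Let $\lambda=0$ and $\alpha=0$, let $P>0$ be constant, and let $\Omega$ be convex. Then $w(y)$ is the width of $\Omega$ in the direction $\nu(y)$. In terms of mixed volumes \cite{Sc},
\[
E_*=NP^2\big(|\Omega|+V(\Omega,\dots,\Omega,-\Omega)\big)\ge2NP^2|\Omega| .
\]
By Minkowski's inequality, equality holds exactly when $\Omega$ is centrally symmetric. For the unit ball of $\R^3$ we get $E_*=8\pi P^2$.
\end{rem}

\section{Dirichlet-Neumann and Dirichlet-Dirichlet cases}\label{one}

\hspace{0.75cm}Let $\Omega=(0,L)$ and $\lambda,\alpha,\beta\in C([0,L])$. We take $X=\{u\in H^1:u(0)=0\}\times L^2$, normed so that $\|z\|^2=E$, and $C$ equal to the identity. In the Dirichlet-Neumann case the input is $v=u_x(t,L)=p+U$. In the Dirichlet-Dirichlet case we work, as in \cite{GHP}, with finite energy solutions. The input is then $v=u_t(t,L)=p'+U'$, and the controller chooses $U'$.

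We unfold the two Riemann invariants onto $(0,2L)$. Set $\kappa(s)=(2\lambda+\alpha)(L-s)$ for $s<L$ and $\kappa(s)=(2\lambda-\alpha)(s-L)$ for $s>L$. Put
\begin{equation}\label{wL}
a(s)=\exp\Big(\frac12\int_0^s\kappa\Big),\qquad w_L=\int_0^{2L}a(s)^2ds .
\end{equation}
Define $\psi$ by $a\psi(t,s)=\frac12(u_x+u_t)(t,L-s)$ for $s<L$ and $a\psi(t,s)=\frac12(u_x-u_t)(t,s-L)$ for $s>L$. Since $u(t,x)=\int_{L-x}^{L+x}a\psi\,ds$, the system becomes
\begin{equation}\label{unf}
(\partial_t+\partial_s)\psi=\mathcal L\psi,\qquad\psi(t,0)\pm a(2L)\psi(t,2L)=v(t),\qquad E=\int_0^{2L}a^2\psi^2ds .
\end{equation}
Here $\mathcal L\psi(s)=c_1(s)\psi(2L-s)+\int_0^{2L}c_2(s,s')\psi(s')\,ds'$ with $c_1,c_2$ bounded. The plus sign corresponds to the Dirichlet-Neumann case.

Integration along characteristics gives \textbf{(H1)}. Property \textbf{(H2)} holds with $T_0=2L$ by the classical sidewise construction: take the trace $u_x(t,0)$ of the free solution for $|t|<L$, extend it by zero, and solve the equation in the direction of $x$.

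\subsection{The cost of a burst}

\begin{lem}\label{cost}
There is $c$ such that, for small $\tau$ and all $b\in L^2(0,\tau)$,
\[
q^{5L}_{\tau,0}(b)\ge(w_L-c\sqrt\tau)\|b\|^2,\qquad q_{\tau,\ep}(b)\le(w_L+c\sqrt\tau+c\ep^2)\|b\|^2,\qquad\|\Phi_\tau b\|\ge\tfrac12\|b\| .
\]
\end{lem}

\begin{pf}
Let $\tau\le L$ and extend $b$ by zero. Let $\psi$ start from rest with $v=b$ on $(0,\tau)$, and put $e^2=\int_0^{5L}E\,dt$. Multiply \eqref{unf} by $b(t-s)j(s)$, where $j(s)=\int_s^{2L}a^2$, and integrate:
\[
w_L\int_0^\tau b(t)\psi(t,0)\,dt=\iint a^2\,b(t-s)\,\psi\,ds\,dt-\int_0^\tau b(t)\int_0^{2L}j(s)\,(\mathcal L\psi)(t+s,s)\,ds\,dt .
\]
The first term on the right is at most $\sqrt{w_L}\,\|b\|\,e$. The segment $s\mapsto(t+s,2L-s)$ is transversal to the characteristics. Along each characteristic, $\sup\psi^2\le c\int(\psi^2+|\mathcal L\psi|^2)$. So the trace of $\psi$ on that segment has $L^2$ norm at most $ce$. The second term is therefore bounded by $c\|b\|_{L^1}e\le c\sqrt\tau\,\|b\|\,e$. Also $\|\psi(\cdot,2L)\|_{L^2(0,\tau)}\le c\sqrt\tau\,e$, because the corresponding characteristics start from rest and have length at most $\tau$. By the boundary condition,
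\[
w_L\|b\|^2\le(\sqrt{w_L}+c\sqrt\tau)\,\|b\|\,e ,
\]
which gives the first inequality.

For the other two, solve the equation from rest with the boundary condition $\psi(t,0)=b(t)$, and write $\psi=b(t-s)+\psi_1$. The integral of $|\mathcal L[b(t-\cdot)]|$ along any characteristic is at most $c\|b\|_{L^1}$, again by transversality. Gronwall's lemma gives $|\psi_1|\le c\sqrt\tau\|b\|$ for $t\le3L$. The input $v$ of this solution has norm at most $c\|b\|$, and on $(0,\tau)$ it differs from $b$ by $O(\sqrt\tau\|b\|)$. We subtract this difference from $v$ and apply a null control at the time $3L$, when $b(t-s)$ has left the interval. The resulting trajectory vanishes after $5L$ and differs from $b(t-s)$ by $O(\sqrt\tau\|b\|)$ in $L^2(0,2L)$, uniformly in $t$. Both inequalities follow, since $\iint a^2b(t-s)^2=w_L\|b\|^2$ and $a(0)=1$.
\end{pf}

\subsection{Conclusion}

\begin{thm}\label{thm1}
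Let $\lambda,\alpha,\beta\in C([0,L])$ and $P>0$, with noise measured in the energy norm.
\begin{enumerate}
\item In the Dirichlet-Neumann case with $|p|\le P$, statements (a) and (b) of Theorem \ref{thmN} hold with $E(t)$ in place of $\int_\Omega u^2$ and with $E_*=P^2w_L$.
\item The same is true in the Dirichlet-Dirichlet case with $|p'|\le P$ in place of $|p|\le P$.
\item In the Dirichlet-Dirichlet case with smooth disturbances subject only to $|p|\le P$, every controller has infinite residual for every $\eta>0$.
\end{enumerate}
\end{thm}

\begin{pf}
For the first two statements combine Lemma \ref{cost} with Propositions \ref{low} and \ref{up}. For the lower bound use $b\in C_c^\infty(0,\tau)$ with $|b|\le P$ and $\|b\|^2$ close to $P^2\tau$.

For the third, let $M$ be arbitrary. Take $b\in C_c^\infty(0,\tau)$ with zero mean, $|b|\le M$ and $\|b\|^2\ge M^2\tau/2$, and apply Proposition \ref{low} to $p'$, with $p(0)=0$. For small $\tau$ we have $|p|\le M\tau\le P$, and the residual is at least $M^2w_L/4$.
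\end{pf}

\begin{rem}
For $\alpha=0$ and constant $\lambda\ne0$ we have $w_L=(e^{4\lambda L}-1)/(2\lambda)$. Stopping the disturbances above after finitely many bursts gives functions in $C_c^\infty(0,\infty)$, which satisfy all the assumptions of \cite{GHP}. By causality, they force the same energies up to the stopping time. So \eqref{iss} cannot hold uniformly over the disturbances of \cite{GHP}, in either case and for any controller.
\end{rem}

Smoothness of the disturbance is therefore of no help, but a known bound on a derivative is. The next result is an analogue of the accuracy bounds for robust differentiation \cite{Le}.

\begin{thm}\label{thmreg}
Consider the Dirichlet-Neumann case with continuous coefficients. Let $l\ge1$ be an integer and replace \textbf{(A1)} by $\|p^{(l)}\|_\infty\le M$. There is $c\ge1$, independent of $M$ and $\eta$, such that the following holds for $0<\eta\le M/c$, with
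\[
\rho=M^{2/(2l+1)}\,\eta^{4l/(2l+1)} .
\]
Every controller has residual at least $\rho/c$. Some linear sampled-data controller achieves $E(t)\le c\rho$ for all $t\ge4L$ and all initial states.
\end{thm}

\begin{pf}
Let $\tau=(\eta/M)^{2/(2l+1)}$, so that $\rho=M^2\tau^{2l}=\eta^2/\tau$. For the lower bound apply Proposition \ref{low} and Lemma \ref{cost} to $b(t)=M\tau^l\zeta(t/\tau)$, where $\zeta\in C_c^\infty(0,1)$ is fixed, nonzero and small in $C^l$.

For the upper bound take $U=U_1+U_2$. On each interval $(2Lj,2L(j+1))$, let $U_1$ be the null control of the measured state $m(2Lj)$. Define $\iota_{k+1}$ from $m$ and $U$ as in \eqref{law}, so that $\iota_{k+1}=\Phi_\tau p_k+O(\eta)$. Let $\pi_k$ be the polynomial of degree less than $l$ that minimizes $\|\Phi_\tau\pi-\iota_{k+1}\|$. Put $U_2=0$ on $(0,\tau)$ and $U_2(k\tau+t)=-\pi_k(t)$ for $\tau<t<2\tau$.

Let $\pi_k^*$ be the Taylor polynomial of degree $l-1$ of $p(k\tau+\cdot)$ at $0$. By Lemma \ref{cost} and minimality,
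\[
\|\pi_k-\pi_k^*\|_{L^2(0,\tau)}\le4\|\Phi_\tau\pi_k^*-\iota_{k+1}\|\le c(M\tau^{l+1/2}+\eta).
\]
After scaling, the equivalence of norms on polynomials gives $|p+U_2|\le c(M\tau^l+\eta/\sqrt\tau)\le c\sqrt\rho$ for $t>\tau$. For $j\ge1$, the state at the time $2L(j+1)$ is the sum of $-e^{2LA}n(2Lj)$ and of the response to $p+U_2$ over the preceding interval. So it is $O(\sqrt\rho)$, and $E(t)\le c\rho$ follows for $t\ge4L$.
\end{pf}

\section{Concluding remarks}\label{cr}

\hspace{0.75cm}For the wave equations studied here, the complete suppression of bounded boundary disturbances depends on exact measurements. Any noise or delay lets fast oscillations of the disturbance enter the domain, where they stay until they return to the controlled boundary. Formula \eqref{main} is the exact cost of this travel, and requiring a rapid decay of the initial state does not increase it.

Three limitations remain. The sampling period and the constant $c$ in Theorem \ref{thmN}(b) come from a compactness argument and are not explicit. If the control acts only on a part of $\Gamma$, then Theorem \ref{thmN}(a) still applies, but we have not determined the exact value, which should involve reflected rays as in \eqref{wL}. Finally, Neumann inputs in dimension $N\ge2$ are not admissible in the energy space and are not covered.

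\end{document}
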